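# Subquadratic Total Complexity of a Random Subspace Second-order Algorithm for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random subspace second-order methods aim at the $O(\varepsilon^{-3/2})$ rate at a low cost in the dimension $n$. Suppose that a gradient or a Hessian-vector product costs $O(n)$ operations. The best known total cost at this rate is then of order $n^2\varepsilon^{-3/2}$ for general functions. The method RSHTR of Higuchi, Poirion and Takeda costs $O(n^{7/4}s^{5/4}\varepsilon^{-3/2})$, but only for functions of effective dimension at most $s$. We propose the Random Subspace Preconditioned Trust Region method (RSPTR). For every function that is bounded below and has a Lipschitz Hessian, it finds an $\varepsilon$-approximate second-order stationary point in $\tilde O(n^{5/3}\varepsilon^{-3/2}+n^2)$ operations. If the Hessians have numerical rank $r\le\sqrt n$, the cost drops to $\tilde O(nr^{1/3}\varepsilon^{-3/2}+nr)$ and the memory to $\tilde O(n)$. The rank need not be known, and the eigenspaces may change from point to point. As in the earlier bounds, operations are counted in exact arithmetic.

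## 1 Introduction

This paper studies the arithmetic cost of finding approximate stationary points of
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is twice continuously differentiable, has a finite infimum, and need not be convex. Second-order methods need $O(\varepsilon^{-3/2})$ iterations for this task (Nesterov & Polyak, 2006). For large $n$, the work inside each iteration matters as much as their number.

**Overview of existing methods.** Higuchi, Poirion & Takeda (2025) introduced RSHTR, which solves a homogenized trust region subproblem in a random $s$-dimensional subspace. They measure total complexity by charging $O(n)$ operations for a Hessian-vector product (HVP). In this model, HSODM (Zhang et al., 2022) and Newton-CG (Royer et al., 2020) cost $O(n^2\varepsilon^{-3/2})$. The bound for RSHTR is better only if $f$ varies in a fixed subspace of dimension at most $s$. For general $f$ it is at least of order $n^{5/2}\varepsilon^{-3/2}$. We therefore ask:

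> *Can the rate $\varepsilon^{-3/2}$ be reached at a cost per iteration that is subquadratic in $n$, with no structural assumption on $f$?*

**Table 1.** Coefficient of $\varepsilon^{-3/2}$ in the total operation count when an HVP costs $O(n)$. Logarithms and additive start-up terms are omitted. The mark † means that the second-order guarantee needs a rank-deficient Hessian at the output and has a larger bound. The entry marked ‡ uses termination of CG within $r+1$ steps.

| Method | Structure assumed | Operations | Memory | SOSP |
|---|---|---|---|---|
| RSHTR | none | $\ge n^{5/2}s^{1/2}$ | $sn$ | † |
| Newton-CG | none | $n^2$ | $n$ | ✓ |
| Adil et al. (2025) | none | $\ge n^{7/3}$ | $n^2$ | |
| **RSPTR** | none | $n^{5/3}$ | $n^{3/2}$ | ✓ |
| RSHTR | effective dimension $r\le s$ | $n^{7/4}s^{5/4}$ | $sn$ | † |
| Newton-CG | Hessian rank $\le r$ | $nr$ ‡ | $n$ | ✓ |
| **RSPTR** | numerical rank $\le r\le\sqrt n$ | $nr^{1/3}$ | $n$ | ✓ |

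**Our research idea.** RSHTR discards its subspace after one step. We use the subspace to build a preconditioner, and keep that preconditioner for many steps. The difficulty is to apply it cheaply. An explicit basis of the subspace costs $ns$ operations per use, and an explicit inverse of the reduced matrix costs $s^2$. Both costs are quadratic in $n$ when the Hessian has full rank. We form neither object. The basis is applied through a fast transform and $O(\log n)$ HVPs, and the reduced matrix is inverted from a short sequence of its block moments.

**Contribution.** We strengthen the global convergence theorems of Higuchi et al. (2025, Theorems 3.1 and 3.2) and the total complexity derived from them. RSPTR has the following properties.

- It reaches a second-order stationary point in $O(\varepsilon^{-3/2})$ iterations with no hidden power of $n/s$. It needs no Lipschitz gradient, no relation between $s$ and $\varepsilon$, and no rank condition.
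- Its amortized cost per iteration is $\tilde O(n^{5/3})$ for general $f$. To our knowledge, this is the first subquadratic bound at this rate.
- It adapts to an unknown numerical rank $r$. It then improves the Newton-CG bound for rank $r$ by a factor $\min\{r,\sqrt n\}^{2/3}$, up to logarithms.

The steps of RSPTR are not confined to the random subspace, and it uses full gradients and HVPs, as in the cost model above. Its bounds hold in exact arithmetic, like the finite termination of Lanczos and CG behind the earlier bounds. We make no claim about floating-point behavior.

### 1.1 Existing algorithms for nonconvex optimization

Random subspace versions of regularized and cubic Newton methods were analyzed by Fuji et al. (2022), Shao (2022), Zhao et al. (2024) and Cartis et al. (2025). Those that attain $\varepsilon^{-3/2}$ rely on low rank or on sufficiently large subspaces. Cartis et al. also adapt the subspace size to an unknown rank.

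Doikov et al. (2023) reuse one Hessian over many steps. Adil et al. (2025) add acceleration and obtain $\tilde O(n^{1/3}\varepsilon^{-3/2}+n)$ gradient queries. Wu et al. (2026) prove a matching lower bound, and report that Chen, Liu, Luo and Zhang have removed the logarithms. These methods work with dense $n\times n$ matrices, so their savings in queries do not give subquadratic arithmetic. Our balance between the age of a preconditioner and the number of inner iterations comes from Adil et al.

If the gradient is $L$-Lipschitz, accelerated methods need $\tilde O(\sqrt L\,\varepsilon^{-7/4})$ oracle calls in every dimension (Carmon et al., 2018). That bound is incomparable with our general one, and is smaller when $L$ and $1/\varepsilon$ are moderate. Liu et al. (2023) improve such rates under spectral decay.

Several of our tools are known:

- Repeated solves through a block Krylov and block Hankel factorization, with square-root block size, are due to Eberly et al. (2006, 2007). Peng & Vempala (2021) perturb the matrix randomly to make the Krylov basis nonsingular.
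- Our preconditioner is of Nyström type (Frangella et al., 2023), with the power scheme of Halko et al. (2011). Dereziński et al. (2025) also apply such preconditioners implicitly.
- Turning slow convergence into a negative curvature direction goes back to Carmon et al. (2017) and Royer et al. (2020).

**Notations.** We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $\|v\|_B^2=v^\top Bv$. Let $M>0$ be a Lipschitz constant of the Hessian. A point $x$ is an $\varepsilon$-FOSP if $\|\nabla f(x)\|\le\varepsilon$. It is an $\varepsilon$-SOSP if, in addition, $\nabla^2 f(x)\succeq-\sqrt{M\varepsilon}\,I$.

A field operation, square root, comparison or random scalar counts as one operation. One gradient or HVP costs at most $T$ operations, where $T\ge n$. Memory is the number of stored reals, excluding the oracle's workspace. The symbol $\tilde O$ hides a fixed power of the logarithmic parameter $\ell$ defined in Section 2.2. By appending dummy variables, which changes costs by a constant factor, we take $n\ge4$ to be a power of two.

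## 2 Proposed method

### 2.1 Existing algorithm: RSHTR

RSHTR draws a Gaussian matrix $P_k\in\mathbb R^{s\times n}$ and obtains its direction from the leftmost eigenvector of a matrix built from $P_kH_kP_k^\top$ and $P_kg_k$. For $T=O(n)$, an iteration costs $O(s^2n)$.

Its main theorem assumes a Lipschitz gradient, a Lipschitz Hessian, and $s=O(n\varepsilon^{1/\tau})$ for some $\tau>0$. With the dimension made explicit, it gives an $\varepsilon$-FOSP in
$$O\big((n/s)^{3/2+3\tau/4}\,\varepsilon^{-3/2}\big)$$
iterations. The factor improves to $(n/s)^{3/4}$ under low effective dimension. The second-order guarantee carries a factor $(n/s)^3$ and assumes rank at most $s$ at the output.

### 2.2 Random Subspace Preconditioned Trust Region: RSPTR

The inputs are $x_0,\varepsilon,M,T$, a failure probability $\zeta\in(0,1)$, and a bound $D\ge f(x_0)-\inf f$. Set
$$\Delta=\frac13\sqrt{\frac\varepsilon M},\qquad \gamma=M\Delta,\qquad U=\frac{3D}{M\Delta^3}=\frac{81\sqrt M D}{\varepsilon^{3/2}},\qquad \omega=\frac{\zeta}{4(U+n)}.$$
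Let $p=\lceil\log_4(16n)\rceil$, and let $\ell$ be the smallest power of two with $\ell\ge\log(2n^2/\omega)$. The bound $D$ enters the algorithm only through $\ell$.

The method keeps a rank estimate $r\in\{1,2,4,\dots,n\}$, which determines
$$s=16r\ell^2,\qquad m=\big\lceil\min\{r,\sqrt T\}^{2/3}\big\rceil,\qquad \sigma=m\gamma .$$
It also determines the block size $b$, the largest power of two not exceeding $\min\{r,\sqrt T\}$. The case $s>n$ is allowed.

**Inverting a reduced matrix.** We use the following real symmetric version of the factorization of Eberly et al., which also tests definiteness. Appendix A gives a complete proof.

**Lemma 2.1.** *Let $b$ and $q$ be powers of two and $s=bq\ge2$. Let $C=C'+\Xi$, where $C'\in\mathbb R^{s\times s}$ is a fixed symmetric matrix and $\Xi$ is diagonal with independent entries uniform on $[1,2]$. There is a procedure* Factor *that uses $O(s)$ products of $C$ with vectors, $O(s^2+sb^2\log s)$ other operations and $O(sb)$ memory. With probability one, it does one of the following.*

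1. *It returns $c\ne0$ with $c^\top Cc\le0$.*
2. *It certifies $C\succ0$ and stores $O(sb)$ numbers. From these, $C^{-1}w$ can be computed for any $w$ with at most $2q$ products with $C$ and $O(sq+sb)$ other operations.*

**The preconditioner.** Let $P=s^{-1/2}SW\Sigma$ be a subsampled randomized Hadamard transform (Ailon & Chazelle, 2009; Tropp, 2011). Here $\Sigma$ is a diagonal matrix of independent random signs, $W$ is the orthogonal Walsh–Hadamard matrix, and $S$ selects $s$ coordinates uniformly and independently. Draw $\Xi$ as in Lemma 2.1, independently of $P$. At an anchor point $\bar x$, define
$$\hat H=\nabla^2f(\bar x)/\sigma,\qquad Y=\hat H^pP^\top,\qquad G=\hat H+2I,$$
$$C_0=Y^\top(\hat H+I)Y+\Xi,\qquad C_1=Y^\top GY+\Xi,\qquad C_2=C_1+\tfrac1{20}Y^\top G^2Y .$$
These matrices are only applied to vectors and are never formed. Note that $C_2\succeq C_1\succeq C_0$. If $C_0\succ0$, put
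$$\hat G=GYC_1^{-1}Y^\top G\succeq0,\qquad B=\sigma(\hat G+20I).$$
The Woodbury identity gives
$$B^{-1}=\frac1\sigma\Big(\frac1{20}I-\frac1{400}\,GYC_2^{-1}Y^\top G\Big).\tag{1}$$

> **Algorithm 1: Build$(\bar x,r)$**
>
> 1. Draw $P$ and $\Xi$, and run Factor on $C_0$. If it returns a vector $c$, return the direction $z=Yc$.
> 2. Run Factor on $C_1$ and $C_2$.
> 3. Draw $u\sim\mathcal N(0,I_n)$. If $\|(G-\hat G)^{2\ell}u\|>8^{2\ell}\|u\|$, return ENLARGE.
> 4. Return the preconditioner $B$, represented by (1).

**The inner solver.** Put $A_k=H_k+2\gamma I$ and
$$a=\frac1{80m},\qquad\theta=\frac{1+a}{1-a},\qquad N=\big\lceil\sqrt{20m}\,(\ell+\log(1400m))\big\rceil .$$
Let $\chi_j=\mathcal T_j(\theta)$, where $\mathcal T_j$ is the Chebyshev polynomial of the first kind. The procedure Filter$(h)$ is the preconditioned Chebyshev iteration for $A_ky=h$:
$$y_0=0,\qquad v_j=B^{-1}(h-A_ky_j),\qquad y_1=\frac{2v_0}{1+a},$$
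$$\chi_{j+1}y_{j+1}=2\theta\chi_jy_j-\chi_{j-1}y_{j-1}+\frac{4\chi_j}{1-a}\,v_j\quad(j\ge1).\tag{2}$$
It returns $(y_N,v_N)$. We run it even when $A_k$ is indefinite.

**The trust region step.** Let $\psi_k(d)=g_k^\top d+\frac12d^\top H_kd$. For a vector $z$, let $\mathrm{step}(z)$ minimize $\psi_k$ over the multiples of $z$ of length at most $\Delta$. We call $z$ *acceptable* if
$$\psi_k(\mathrm{step}(z))\le-\gamma\Delta^2/2 .$$
This test costs one HVP and $O(n)$ operations.

> **Algorithm 2: RSPTR**
>
> Set $r=1$ and $k=0$. Repeatedly call Build$(x_k,r)$ and act on its answer.
>
> 1. **ENLARGE.** Double $r$. Abort if $r>n$.
> 2. **A direction $z$.** Set $x_{k+1}=x_k\pm m\Delta z/\|z\|$, with the sign chosen so that $g_k^\top(x_{k+1}-x_k)\le0$. Increase $k$.
> 3. **A preconditioner $B$.** Perform the following *inner iteration* $m$ times.
>    - Compute $w=B^{-1}g_k$, $(y,v)=\text{Filter}(g_k)$ and $d=-y-v$.
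>    - Draw $u\sim\mathcal N(0,I_n)$ and compute $(y',v')=\text{Filter}(u)$.
>    - If some $z\in\{w,v,d,v'\}$ is acceptable, set $x_{k+1}=x_k+\mathrm{step}(z)$ and increase $k$. Otherwise **output** $x_k+d$ and stop.

### 2.3 Total computational complexity and space complexity

A product with $P$ or $P^\top$ costs $O(n\log n+s)$. Since $r\le n\le T$, a product with $Y$, $Y^\top$ or any $C_i$ costs $\tilde O(T)$. Recall that $b\le r$ and $b^2\le T$. Lemma 2.1 with $q=s/b$ gives the following costs.

- A product with $B^{-1}$ or $\hat G$ costs $\tilde O(rT/b+r^2/b+rb)=\tilde O(rT/b)$.
- A call of Build costs $\tilde O(rT+r^2+rb^2)=\tilde O(rT)$.
- An inner iteration uses one gradient, $O(N)$ HVPs and $O(N)$ products with $B^{-1}$. It costs $\tilde O(\sqrt m\,rT/b)$.

Define the increasing function
$$\mathcal W(r)=\frac{rT}{\min\{r,\sqrt T\}^{2/3}}=\max\{r^{1/3}T,\ rT^{2/3}\}.$$
Since $m$ is of order $b^{2/3}$, we obtain
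$$\text{cost of an inner iteration}=\tilde O(\mathcal W(r)),\qquad \text{cost of Build}=\tilde O(m\,\mathcal W(r)).\tag{3}$$
Products with $C_i$ are performed one vector at a time, so the memory is $O(n+sb)=\tilde O(n+r\min\{r,\sqrt T\})$.

## 3 Theoretical analysis

We state four lemmas and then derive the convergence theorems. The proofs are in Appendix C. Probabilities in the lemmas are conditional on the preceding history of the algorithm, and we disregard the null events of Lemma 2.1.

**Assumption 1.** The function $f$ is bounded below, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y\in\mathbb R^n$.

This assumption is in force throughout. The first lemma describes the three answers of Build.

**Lemma 3.1.** *A call of* Build$(\bar x,r)$ *has the following properties.*

*(a) A returned direction $z$ is nonzero and satisfies $z^\top\nabla^2f(\bar x)z\le-\sigma\|z\|^2$.*

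*(b) If at most $r$ eigenvalues of $\nabla^2f(\bar x)$ exceed $\sigma$ in absolute value, then* ENLARGE *is returned with probability at most $2\omega$.*

*(c) With probability at least $1-\omega$, either no preconditioner is returned, or*
$$B\succeq\sigma I\quad\text{and}\quad0\preceq B-A_k\preceq39\sigma I\tag{4}$$
*whenever $\|x_k-\bar x\|\le m\Delta$.*

Every step decreases $f$, whatever the quality of the preconditioner.

**Lemma 3.2.** *A step taken in an inner iteration decreases $f$ by at least $M\Delta^3/3$. A step along a direction returned by* Build *decreases $f$ by at least $mM\Delta^3/3$.*

The last two lemmas justify the stopping rule.

**Lemma 3.3.** *If (4) holds and none of $w,v,d$ is acceptable, then $\|d\|\le\Delta$ and $\|\nabla f(x_k+d)\|\le3\gamma\Delta$.*

**Lemma 3.4.** *If (4) holds and $\lambda_{\min}(H_k)\le-2\gamma$, then $v'$ is acceptable with probability at least $1-\omega$.*

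### 3.1 Global convergence to an $\varepsilon$-FOSP

Define the *numerical rank* $r_*$ as the smallest integer $\rho\ge1$ with the following property: whenever $f(x)\le f(x_0)$, at most $\rho$ eigenvalues of $\nabla^2f(x)$ exceed $\min\{\rho,\sqrt T\}^{2/3}\gamma$ in absolute value. We always have $r_*\le n$, so this definition places no condition on $f$. The algorithm is not given $r_*$.

**Theorem 3.1 (Global convergence to an $\varepsilon$-FOSP).** *Under Assumption 1, RSPTR takes at most $U=81\sqrt MD\varepsilon^{-3/2}$ steps. With probability at least $1-\zeta$, it outputs an $\varepsilon$-FOSP using*
$$\tilde O\Big(\big(r_*^{1/3}T+r_*T^{2/3}\big)\sqrt MD\,\varepsilon^{-3/2}+r_*T\Big)$$
*operations, oracle calls included, and $\tilde O(n+r_*\min\{r_*,\sqrt T\})$ memory.*

Substituting $r_*\le n$ answers the question of the introduction.

**Corollary 3.1.** *If $T=O(n)$, the cost in Theorem 3.1 is $\tilde O(n^{5/3}\sqrt MD\varepsilon^{-3/2}+n^2)$ and the memory is $\tilde O(n^{3/2})$.*

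Up to logarithms, the leading term improves the bounds of HSODM and Newton-CG by a factor $n^{1/3}$. It improves the general bound of RSHTR by at least $n^{5/6}$, for every subspace dimension used by that method.

### 3.2 Global convergence to an $\varepsilon$-SOSP

The second-order guarantee needs no further assumption and no further work.

**Theorem 3.2 (Global convergence to an $\varepsilon$-SOSP).** *Under Assumption 1, with probability at least $1-\zeta$, the bounds of Theorem 3.1 hold and the output of RSPTR is an $\varepsilon$-SOSP.*

For comparison, when $T=O(n)$ the second-order bound of RSHTR has a coefficient of at least $(n/s)^3\cdot s^2n\ge n^3$, and it requires rank deficiency at the output.

### 3.3 Hessians of low numerical rank

If $r_*\le\sqrt T$, then $r_*T^{2/3}\le r_*^{1/3}T$. This gives the following special case.

**Corollary 3.2.** *Suppose that $\operatorname{rank}\nabla^2f(x)\le r$ whenever $f(x)\le f(x_0)$, where $1\le r\le\sqrt T$. With probability at least $1-\zeta$, RSPTR finds an $\varepsilon$-SOSP in $\tilde O((r^{1/3}U+r)T)$ operations and $\tilde O(n+r^2)$ memory.*

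The hypothesis is weaker than low effective dimension, because the range of the Hessian may rotate. The whole cost is that of $\tilde O(r^{1/3}U+r)$ oracle calls.

Wu et al. (2026, Theorem 3.1) show that $\Omega(\min\{r^{1/3}U,U^{3/2}\})$ gradient queries are necessary in dimension $r$, when $U$ is large and $r$ exceeds a constant multiple of $\log U$. Their query model does not include exact HVPs. The agreement therefore suggests that Corollary 3.2 is sharp, but does not prove it.

Exact rank deficiency is not needed.

**Corollary 3.3.** *Suppose that, whenever $f(x)\le f(x_0)$, the $i$-th largest absolute eigenvalue of $\nabla^2f(x)$ is at most $Li^{-\beta}$ for every $i$, where $\beta\ge0$. Let $\kappa=L/\sqrt{M\varepsilon}\ge1$ and $\rho=\lceil(3\kappa)^{3/(3\beta+2)}\rceil$. If $\rho\le\sqrt T$, the cost in Theorem 3.1 is $\tilde O((\kappa^{1/(3\beta+2)}U+\rho)T)$.*

Indeed, $L/\gamma=3\kappa\le\rho^{\beta+2/3}$ gives $L\rho^{-\beta}\le\rho^{2/3}\gamma$, so $r_*\le\rho$. A bounded nuclear norm corresponds to $\beta=1$. In that case the total cost is $\tilde O(T\varepsilon^{-8/5})$ for fixed $L,M,D$, as long as $\rho\le\sqrt T$.

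## 4 Future work

Our results concern operation counts, and we report no experiments. The block moments in Lemma 2.1 can be very ill-conditioned, so a numerically stable version is the main step toward practical use. We also do not know whether the exponent $5/3$ is optimal, and we have not studied local convergence rates.

## A Existing work: block Krylov inversion

We prove Lemma 2.1. The factorization follows Eberly et al. (2007). The recursion is of the half-GCD type (Brent et al., 1980), and the inversion formula is a symmetric form of that of Labahn et al. (1990). We write $F[i]$ for the coefficient of $t^i$ in a polynomial $F$.

### A.1 The Krylov basis

Split $\{1,\dots,s\}$ into $b$ groups of $q$ indices. Let the columns of $Q\in\mathbb R^{s\times b}$ be their indicator vectors, and set
$$K=[Q,CQ,\dots,C^{q-1}Q]\in\mathbb R^{s\times s}.$$
The entries of $C^jQ$ are polynomials of degree at most $j$ in the entries of $\Xi$, and their part of degree $j$ is $\Xi^jQ$. Hence the part of $\det K$ of degree $bq(q-1)/2$ is $\det[Q,\Xi Q,\dots,\Xi^{q-1}Q]$. Up to sign, this is a product of $b$ Vandermonde determinants. Thus $\det K$ is a nonzero polynomial, and $K$ is invertible with probability one.

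Compute the moments $\mu_j=Q^\top C^{j+1}Q$ for $0\le j<2q$, keeping only the current block $C^jQ$. This takes $2s$ products with $C$, $O(s^2)$ other operations and $O(sb)$ memory. The matrix $\mathcal M=K^\top CK$ has blocks $\mu_{i+j}$. It is positive definite exactly when $C$ is, and in that case
$$C^{-1}=K\mathcal M^{-1}K^\top.\tag{5}$$

### A.2 Orthogonal matrix polynomials

For polynomials with $b\times b$ coefficients, put
$$X(F)=\sum_iC^iQF[i],\qquad\langle F,F'\rangle=X(F)^\top C\,X(F').$$
Then $\langle F,F'\rangle^\top=\langle F',F\rangle$ and $\langle tF,F'\rangle=\langle F,tF'\rangle$.

Set $\Phi_{-1}=0$, $\Phi_0=I$ and $\Gamma_{-1}=I$, and let $\Gamma_j=\langle\Phi_j,\Phi_j\rangle$ for $j\ge0$. As long as $\Gamma_0,\dots,\Gamma_j\succ0$, define
$$\Phi_{j+1}=t\Phi_j-\Phi_j\alpha_j-\Phi_{j-1}\beta_j,\qquad\alpha_j=\Gamma_j^{-1}\langle\Phi_j,t\Phi_j\rangle,\qquad\beta_j=\Gamma_{j-1}^{-1}\Gamma_j.\tag{6}$$
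Each $\Phi_j$ with $j\ge0$ has degree $j$ and leading coefficient $I$. The matrices $S_{l,j}=\langle t^lI,\Phi_j\rangle$ satisfy
$$S_{l,j+1}=S_{l+1,j}-S_{l,j}\alpha_j-S_{l,j-1}\beta_j.\tag{7}$$

We show by induction that $S_{l,j}=0$ for $0\le l<j$, which also gives $\Gamma_j=S_{j,j}$. Suppose this holds up to $j$. The right side of (7) vanishes for $l\le j-2$. For $l=j-1$ it equals $\Gamma_j-\Gamma_{j-1}\beta_j=0$. Consequently
$$S_{j,j+1}=\langle\Phi_j,\Phi_{j+1}\rangle=\langle\Phi_j,t\Phi_j\rangle-\Gamma_j\alpha_j=0,$$
which completes the induction. Taking $l=j$ in (7), we obtain
$$\Gamma_j=S_{j,j},\qquad\beta_j=\Gamma_{j-1}^{-1}\Gamma_j,\qquad\alpha_j=\Gamma_j^{-1}(S_{j+1,j}-S_{j,j-1}\beta_j).\tag{8}$$

Suppose that $j<q$ is the first index with $\Gamma_j\not\succ0$. An attempted Cholesky factorization gives $e\ne0$ with $e^\top\Gamma_je\le0$. Then $c=X(\Phi_j)e$ satisfies $c^\top Cc\le0$. It is nonzero because $K$ is invertible and $\Phi_j[j]e=e$. Horner's rule computes it with fewer than $q$ products. This is the first outcome of the lemma.

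Otherwise, let $\Lambda$ be the unit block triangular matrix with $(i,j)$ block $\Phi_j[i]$, for $0\le i,j<q$. Orthogonality gives
$$\Lambda^\top\mathcal M\Lambda=\operatorname{diag}(\Gamma_0,\dots,\Gamma_{q-1})\succ0,\tag{9}$$
so $C\succ0$.

### A.3 Fast computation of the polynomials

Equation (6) can be written as
$$[\Phi_j,\Phi_{j+1}]=[\Phi_{j-1},\Phi_j]\,\Theta_j,\qquad\Theta_j=\begin{bmatrix}0&-\beta_j\\ I&tI-\alpha_j\end{bmatrix}.$$
For a power of two $h$, define a task $(j,h)$ as follows.

- Its input is $\Gamma_{j-1}$ and the pairs $[S_{l,j-1},S_{l,j}]$ for $j\le l<j+2h$.
- Its output is $\Gamma_{j+h-1}$ and the product $\Theta_j\cdots\Theta_{j+h-1}$, which has degree at most $h$.

For $h=1$, test whether $\Gamma_j\succ0$ and use (8). This costs $O(b^3)$.

For $h>1$, put $j'=j+h/2$. First solve task $(j,h/2)$, and call its product $\Theta$. Then compute
$$[S_{l,j'-1},S_{l,j'}]=\sum_{i=0}^{h/2}[S_{l+i,j-1},S_{l+i,j}]\,\Theta[i]\qquad(j'\le l<j'+h).$$
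All indices on the right satisfy $j\le l+i<j+2h$, so these matrices are part of the input. Now solve task $(j',h/2)$ and multiply the two products. If a definiteness test fails at some index, each pending task returns the product of its factors before that index.

Apart from the recursive calls, a task performs two products of matrix polynomials of degree $O(h)$. By the FFT, they cost $O(hb^3+hb^2\log h)$.

We run task $(0,q)$, whose input is $S_{l,-1}=0$ and $S_{l,0}=\mu_l$. Its total cost is
$$O\big(qb^3\log(2q)+qb^2\log^2(2q)\big)=O(sb^2\log s+s^2).$$
The active tasks have geometrically decreasing sizes, so the memory is $O(qb^2)=O(sb)$. Multiplying the result on the left by $[0,I]$ gives $[\Phi_{q-1},\Phi_q]$, or $[\Phi_{j-1},\Phi_j]$ if the test failed at $j$.

### A.4 Applying the inverse

By (9), the $(i,i')$ block of $\mathcal M^{-1}$ is the coefficient $\Omega[i,i']$ of $t^it'^{i'}$ in
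$$\Omega(t,t')=\sum_{j=0}^{q-1}\Phi_j(t)\Gamma_j^{-1}\Phi_j(t')^\top.$$
Put
$$Z_j=\Phi_{j+1}(t)\Gamma_j^{-1}\Phi_j(t')^\top-\Phi_j(t)\Gamma_j^{-1}\Phi_{j+1}(t')^\top.$$
The matrix $\alpha_j\Gamma_j^{-1}$ is symmetric, and $\beta_j\Gamma_j^{-1}=\Gamma_{j-1}^{-1}$. Hence (6) yields
$$(t-t')\,\Phi_j(t)\Gamma_j^{-1}\Phi_j(t')^\top=Z_j-Z_{j-1}.$$
Since $Z_{-1}=0$, summation gives the Christoffel–Darboux identity $(t-t')\Omega=Z_{q-1}$. Comparing coefficients, we find $\Omega[i,i']=\sum_{\nu=0}^{i'}Z_{q-1}[i+1+\nu,\,i'-\nu]$.

Let $w$ have blocks $w_0,\dots,w_{q-1}\in\mathbb R^b$. For $j\in\{q-1,q\}$, define
$$w^{(j)}_\nu=\Gamma_{q-1}^{-1}\sum_{i'=\nu}^{q-1}\Phi_j[i'-\nu]^\top w_{i'}.$$
Then
$$(\mathcal M^{-1}w)_i=\sum_{\nu=0}^{q-1}\Big(\Phi_q[i+1+\nu]\,w^{(q-1)}_\nu-\Phi_{q-1}[i+1+\nu]\,w_\nu^{(q)}\Big).$$
These are four correlations of a matrix sequence with a vector sequence. We store $\Gamma_{q-1}^{-1}$ and the Fourier transforms of the matrix sequences, which takes $O(sb)$ numbers. A product with $\mathcal M^{-1}$ then costs $O(qb^2+qb\log q)$.

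A product with $K^\top$, or with $K$ by Horner's rule, costs $q-1$ products with $C$ and $O(sq)$ operations. Together with (5), this gives the second outcome and proves Lemma 2.1. ∎

## B Preparation of the theoretical analysis

### B.1 Existing lemmas

Assumption 1 gives the Taylor bounds (Nesterov & Polyak, 2006, Lemma 1)
$$f(x_k+d)\le f(x_k)+\psi_k(d)+\tfrac M6\|d\|^3,\qquad\|\nabla f(x_k+d)-g_k-H_kd\|\le\tfrac M2\|d\|^2.\tag{10}$$

**Lemma B.1** (Tropp, 2012, Theorem 1.1). *Let $X_i$ be independent positive semidefinite $r'\times r'$ matrices with $\|X_i\|\le R_0$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EX_i)$. Then*
$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le\mu/2\Big]\le r'e^{-\mu/(8R_0)}.$$

**Lemma B.2** (cf. Dixon, 1983). *For a fixed unit vector $\varphi$ and $u\sim\mathcal N(0,I_n)$, we have $\Pr[|\varphi^\top u|\le e^{-\ell}\|u\|]\le\omega$.*

*Proof.* For $n\ge3$, one coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$. The probability is therefore at most $\sqrt n\,e^{-\ell}\le\omega$. ∎

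**Lemma B.3** (cf. Tropp, 2011). *We always have $\|P\|\le1$. Let $\mathcal V$ be a fixed subspace of dimension at most $r$. With probability at least $1-2\omega$,*
$$\|Px\|\ge\|x\|/\sqrt{2n}\qquad\text{for all }x\in\mathcal V.\tag{11}$$

*Proof.* The first claim follows from $\|S\|\le\sqrt s$. For the second, we may assume $\mathcal V\ne\{0\}$. Let the columns of $V$ be an orthonormal basis of $\mathcal V$.

Each entry of $W\Sigma V$ is a sum of independent signs whose squared coefficients add up to $1/n$. By Hoeffding's inequality, all squared entries are at most $2\ell/n$, except with probability at most $2n^2e^{-\ell}\le\omega$.

Fix such a $\Sigma$. Then $sV^\top P^\top PV$ is a sum of $s$ independent positive semidefinite matrices, each with mean $I/n$ and norm at most $2r\ell/n$. By Lemma B.1, its least eigenvalue exceeds $s/(2n)$, except with probability at most $re^{-s/(16r\ell)}=re^{-\ell}\le\omega$. ∎

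### B.2 Properties of the filter

Suppose that $z\ne0$ and $z^\top H_kz\le-\gamma\|z\|^2$. Then one of $\pm\Delta z/\|z\|$ has model value at most $-\gamma\Delta^2/2$, so $z$ is acceptable. Therefore
$$z\text{ not acceptable}\quad\Longrightarrow\quad z^\top A_kz\ge\gamma\|z\|^2.\tag{12}$$

**Lemma B.4.** *Assume (4). Let $(y,v)=\mathrm{Filter}(h)$ and $\eta=e^{-\ell}/(700m)$. Then $v=\pi(B^{-1}A_k)B^{-1}h$ for a polynomial $\pi$ with $\pi\ge1$ on $(-\infty,0]$. If $v$ is not acceptable, then*
$$\|v\|_B\le9\sqrt m\,\eta\,\|h\|_{B^{-1}}.$$

*Proof.* Put $J=\theta I-\frac2{1-a}B^{-1}A_k$. From (2) and $\chi_{j+1}=2\theta\chi_j-\chi_{j-1}$ we get
$$\chi_1v_1=Jv_0,\qquad\chi_{j+1}v_{j+1}=2J\chi_jv_j-\chi_{j-1}v_{j-1}.$$
So the formula for $v$ holds with
$$\pi(\lambda)=\mathcal T_N\Big(\theta-\frac{2\lambda}{1-a}\Big)\Big/\mathcal T_N(\theta).$$
Since $\mathcal T_N$ increases on $[1,\infty)$, we have $\pi\ge1$ on $(-\infty,0]$. On $[a,1]$,
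$$|\pi|\le\frac1{\mathcal T_N(\theta)}\le2\Big(\frac{1-\sqrt a}{1+\sqrt a}\Big)^N\le2e^{-2N\sqrt a}\le\eta .$$

The operator $B^{-1}A_k$ is self-adjoint for the $B$-inner product, and its eigenvalues are at most $1$ by (4). Split $v$ into its components with eigenvalues below $a$ and in $[a,1]$. This gives
$$v^\top A_kv\le a\|v\|_B^2+\eta^2\|h\|_{B^{-1}}^2 .$$
If $v$ is not acceptable, then (4) and (12) give
$$\|v\|_B^2\le v^\top A_kv+39m\gamma\|v\|^2\le40m\,v^\top A_kv .$$
The last bound says that $v^\top A_kv\ge2a\|v\|_B^2$. Combining the two bounds, we get $a\|v\|_B^2\le\eta^2\|h\|^2_{B^{-1}}$. Finally, $a^{-1/2}\le9\sqrt m$. ∎

## C Proofs for theoretical analysis

### C.1 Analysis of the preconditioner

**Proof of Lemma 3.1.** (a) Since $c^\top C_0c\le0$ and $c\neq0$, we have $z^\top(\hat H+I)z\le-c^\top\Xi c<0$. Both claims follow.

(b) Let $\mathcal V$ be the span of the eigenvectors of $\hat H$ whose eigenvalues exceed $1$ in absolute value. Its dimension is at most $r$. By Lemma B.3, it suffices to exclude ENLARGE when (11) holds. We may assume $C_0\succ0$, since otherwise a direction is returned.

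We first show that $G\succ0$. Suppose that $\hat H\varphi=\lambda\varphi$ with $\|\varphi\|=1$ and $\lambda\le-2$. Then $\varphi\in\mathcal V$. Let $V$ be an orthonormal basis matrix of $\mathcal V$, and put
$$c=PV(V^\top P^\top PV)^{-1}V^\top\varphi.$$
By (11), $\|c\|^2\le2n$. Moreover, $P^\top c=\varphi+e$ with $e\perp\mathcal V$, and $\|e\|^2\le2n$ because $\|P\|\le1$. The restriction of $\hat H$ to $\mathcal V^\perp$ has norm at most $1$, so
$$c^\top C_0c=\lambda^{2p}(\lambda+1)+e^\top\hat H^{2p}(\hat H+I)e+c^\top\Xi c\le-4^p+4n+4n<0 .$$
This contradicts $C_0\succ0$.

Since $G\succ0$, the Woodbury identity gives
$$G-\hat G=(G^{-1}+Y\Xi^{-1}Y^\top)^{-1}.$$
Take a unit vector $x$, and let $x'$ be its component on the eigenvalues of $\hat H$ larger than $2$. If $\|x'\|^2\le1/2$, then at least half of the squared norm of $x$ lies on eigenvalues of $G$ in $(0,4]$. Hence $x^\top G^{-1}x\ge1/8$.

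Otherwise, split $x$ along $\mathcal V$ and $\mathcal V^\perp$. Using (11), $\|P\|\le1$ and $2^p\ge4\sqrt n$, we get
$$\|Y^\top x\|=\|P\hat H^px\|\ge\frac{2^p\|x'\|}{\sqrt{2n}}-1\ge\frac{2^p}{2\sqrt n}-1\ge1 .$$
Hence $x^\top Y\Xi^{-1}Y^\top x\ge1/2$.

The two cases give $0\prec G-\hat G\preceq8I$. Thus step 3 of Build cannot return ENLARGE.

(c) Put $R=G-\hat G$, which is symmetric and independent of $u$. Suppose that $\|R\|>16$, and let $\varphi$ be a unit eigenvector attaining this norm. Then $\|R^{2\ell}u\|\ge16^{2\ell}|\varphi^\top u|$. A preconditioner is returned only if $|\varphi^\top u|\le4^{-\ell}\|u\|$, and this has probability at most $\omega$ by Lemma B.2.

Now suppose that $\|R\|\le16$. We have $B\succeq20\sigma I$ and
$$B-A_k=\sigma(22I-R)+(\nabla^2f(\bar x)-H_k)-2\gamma I .$$
The middle term has norm at most $Mm\Delta=\sigma$, and $0<\gamma\le\sigma$. Hence $3\sigma I\preceq B-A_k\preceq39\sigma I$. ∎

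### C.2 Analysis of the case where a step is taken

**Proof of Lemma 3.2.** By (10), a step along an acceptable vector changes $f$ by at most
$$-\gamma\Delta^2/2+M\Delta^3/6=-M\Delta^3/3.$$
By Lemma 3.1(a) and (10), a step along a direction from Build changes $f$ by at most
$$-\tfrac12\sigma(m\Delta)^2+\tfrac M6(m\Delta)^3=-m^3M\Delta^3/3\le-mM\Delta^3/3 .\qquad∎$$

### C.3 Analysis of the case where no step is taken

In this subsection we drop the index $k$ and put $E=B-A$. By (4), $0\preceq E\preceq39\sigma I$.

**Proof of Lemma 3.3.** We first show that $\|g\|_{B^{-1}}^2<\gamma\Delta^2$. Suppose not, so that $g^\top w=w^\top Bw\ge\gamma\Delta^2$. Put $t=\min\{1,\Delta/\|w\|\}$. Since $H\preceq B$,
$$\psi(-tw)\le-\big(t-\tfrac{t^2}2\big)w^\top Bw\le-\tfrac t2\,w^\top Bw .$$
If $t=1$, the right side is at most $-\gamma\Delta^2/2$. If $t<1$, it is at most $-\sigma\Delta\|w\|/2\le-\gamma\Delta^2/2$. In both cases $w$ is acceptable, a contradiction.

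Next we bound the residual $e=g+Ad$. From $Bv=g-Ay$ and $d=-y-v$ we get $e=Bv-Av=Ev$. Using $B\succeq\sigma I$ and Lemma B.4,
$$\|e\|\le39\sqrt\sigma\,\|v\|_B\le39\sqrt{m\gamma}\cdot9\sqrt m\,\eta\cdot\sqrt\gamma\,\Delta=351\,m\eta\,\gamma\Delta\le\gamma\Delta/2 .$$

Suppose that $\|d\|>\Delta$, and put $t=\Delta/\|d\|\in(0,1)$. By (12), $d^\top Ad\ge0$. Therefore
$$\psi(td)=t\,e^\top d-\big(t-\tfrac{t^2}2\big)d^\top Ad-\gamma t^2\|d\|^2\le\Delta\|e\|-\gamma\Delta^2\le-\gamma\Delta^2/2 .$$
This would make $d$ acceptable, so $\|d\|\le\Delta$.

Finally, $g+Hd=e-2\gamma d$. By (10),
$$\|\nabla f(x+d)\|\le\tfrac12\gamma\Delta+2\gamma\Delta+\tfrac12M\Delta^2=3\gamma\Delta .\qquad∎$$

**Proof of Lemma 3.4.** The matrix $A$ is not positive definite. Hence $B^{-1}A$ has an eigenvector $\varphi$ with eigenvalue $\lambda\le0$ and $\|\varphi\|_B=1$, which we fix before $u$ is drawn. We have
$$1=\varphi^\top A\varphi+\varphi^\top E\varphi\le39\sigma\|\varphi\|^2 .$$
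By Lemma B.4,
$$\|v'\|_B\ge|\varphi^\top Bv'|=\pi(\lambda)\,|\varphi^\top u|\ge|\varphi^\top u|.$$
If $v'$ is not acceptable, the same lemma gives $\|v'\|_B\le9\sqrt m\,\eta\|u\|/\sqrt\sigma$. It follows that
$$\frac{|\varphi^\top u|}{\|\varphi\|}\le9\sqrt{39m}\,\eta\,\|u\|\le e^{-\ell}\|u\| .$$
By Lemma B.2, this has probability at most $\omega$. ∎

### C.4 Proof of Theorems 3.1 and 3.2

**Number of steps.** By Lemma 3.2, there are at most $3D/(M\Delta^3)=U$ steps, and every anchor point satisfies $f(\bar x)\le f(x_0)$. Hence there are at most $U+1$ inner iterations. Every call of Build leads to a step, returns ENLARGE, or is the last call. Hence there are at most $U+2+\log_2n$ calls.

**Failure probability.** We call the following events bad.

1. A call of Build with $r\ge r_*$ returns ENLARGE.
2. A call of Build returns a preconditioner that violates the conclusion of Lemma 3.1(c).
3. In an inner iteration, (4) holds and $\lambda_{\min}(H_k)\le-2\gamma$, but $v'$ is not acceptable.

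If $r\ge r_*$, then $\sigma\ge\min\{r_*,\sqrt T\}^{2/3}\gamma$, so Lemma 3.1(b) applies. By Lemmas 3.1 and 3.4, the conditional probabilities of the three events at a given call or iteration are at most $2\omega$, $\omega$ and $\omega$. Since $n\ge4$, the probability that any bad event occurs is at most
$$3\omega(U+2+\log_2n)+\omega(U+1)\le4\omega(U+n)=\zeta .$$
Assume from now on that none occurs. Then $r$ never passes the first power of two that is at least $r_*$. In particular, $r<2r_*$ and $r\le n$, so the algorithm does not abort.

**Quality of the output.** An inner iteration takes place within distance $m\Delta$ of its anchor, so (4) holds in all of them. In the last one, none of $w,v,d,v'$ is acceptable. Lemma 3.3 gives $\|d\|\le\Delta$ and
$$\|\nabla f(x_k+d)\|\le3\gamma\Delta=\varepsilon/3 .$$
Since the third bad event does not occur, $\lambda_{\min}(H_k)>-2\gamma$. Therefore
$$\lambda_{\min}(\nabla^2f(x_k+d))>-2\gamma-M\Delta=-\sqrt{M\varepsilon}.$$
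The output is an $\varepsilon$-SOSP.

**Cost.** Throughout the run, $\mathcal W(r)\le2\mathcal W(r_*)$. By (3), the inner iterations cost $\tilde O(\mathcal W(r_*)(U+1))$ in total.

Consider the calls of Build that return a direction or are followed by $m$ inner steps. By Lemma 3.2, each is followed by a decrease of at least $mM\Delta^3/3$ before the next call. Their values of $m$ therefore sum to at most $U$. By (3), they cost $\tilde O(\mathcal W(r_*)U)$ in total.

The remaining calls are the last one and those that return ENLARGE. The latter have distinct powers of two as their values of $r$, so the remaining calls cost $\tilde O(r_*T)$ in total.

Since $\mathcal W(r_*)\le r_*T$, the whole run costs $\tilde O(\mathcal W(r_*)U+r_*T)$, which is the stated bound. The memory bound follows from Section 2.3 and $r<2r_*$. ∎
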